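# OPTIMAL $L^q$ RATES FOR NONPARAMETRIC TIME SERIES PREDICTION UNDER POLYNOMIAL MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\theta$ be the conditional mean or median of $Y_0$ given $\mathbf X_0$ in a stationary series $(\mathbf X_i,Y_i)$, where $\mathbf X_i\in\mathbf R^d$. Suppose that the strong mixing coefficients are $O(k^{-a})$. The minimax exponent for estimating $\theta$ is determined in every $L^q$ norm, $1\le q\le\infty$, and at a point. The result covers every $a>0$, every Hölder smoothness, every moment order $\nu\ge2$, and joint density bounds of any order, including none. Apart from at most one value of $a$, the rates are exact, logarithms included. In contrast to the independent case, the exponent can depend on $q$. For a Lipschitz median with bounded pairwise design densities, the rate $n^{-1/(2+d)}$ is achievable in $L^q$, $q<\infty$, if and only if $a\ge\max\{1/d,\,2q/(qd+d+2)\}$, with strict inequality required when $q=1+2/d$. Ordinary local averages and local medians can fail where this rate is achievable.

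**Keywords.** Minimax rates, strong mixing, local polynomials, local medians, decoupling, time series prediction.

## 1. INTRODUCTION

In a prediction problem, $\mathbf X_i$ records what is known at time $i$ and $Y_i$ is the quantity to be forecast. The best predictor $\theta(\mathbf X_i)$ is the conditional mean under squared error and the conditional median under absolute error. Either one has to be estimated from dependent observations $(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$.

For Lipschitz $\theta$, Truong and Stone (1987) obtained the rate $n^{-1/(2+d)}$, the best possible for a random sample. Their global results, in $L^2$ for means and in $L^q$ for medians, assume geometric mixing and a bound on the pairwise densities of the $\mathbf X_i$. This paper determines how far these assumptions can be weakened, and what the best rate becomes beyond that point.

*Independent Observations vs Dependent Observations*

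For a random sample and a Hölder class, the optimal rate is the same for all finite $q$ (Stone, 1982). A slowly mixing series, however, can make rare and long visits to a small region, and these visits contribute to $\theta$ there. The mixing condition limits the total time spent in such visits. That time can be used to cause a small error on a large set, or a larger error on a small set, and which is worse depends on $q$. For the Lipschitz median with bounded pairwise densities, the optimal exponent turns out to be
$$\min\left\{\frac1{2+d},\ \frac a{2a+1},\ \frac{a(1+1/q)}{2a+2}\right\}.$$

Earlier work is reviewed in Section 2. The results are stated in Section 3, discussed in Section 4 and proved in Section 5.

## 2. DEVELOPMENTS IN RATES OF CONVERGENCE UNDER MIXING

Stone (1980, 1982) found the optimal rates for random samples. Truong and Stone (1992) added uniform rates to their 1987 results, and Tran (1993) treated unbounded responses in the uniform norm. Masry (1996) and Hansen (2008) obtained uniform rates for means under sufficiently fast polynomial strong mixing. Kong, Linton and Xia (2010) did so for M-regression.

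Several authors have considered slow mixing. Viennet (1997) and Rio (2017) bound the integrated variance of density estimators under summable coefficients, without joint densities. Johannes and Subba Rao (2007) give pointwise upper bounds for kernel estimators under pairwise polynomial mixing. With bounded joint densities, their density bound has the usual order for mixing exponents above 2 and deteriorates below 2. For smoothness $s$, Chen and Christensen (2015) reach Stone's $L^2$ rate when $a>d/(2s)$ and his uniform rate when $(2+a)d<2as$. They assume $\beta$-mixing regressors and martingale difference errors. Deb and Mukherjee (2024) show that the rates for independent data can survive nonsummable $\beta$-mixing when the function class is large. Lovas and Tukora (2026) give deviation bounds for median-of-means kernel estimators under strong mixing.

These works give sufficient conditions for the usual rates, or upper bounds on slower ones. To my knowledge, the minimax $L^q$ rates for conditional means and medians under polynomial strong mixing have not appeared in the literature.

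## 3. OPTIMAL RATES IN TIME SERIES PREDICTION

Let $(\mathbf X_i,Y_i)$, $i=0,\pm1,\dots$, be strictly stationary. Set $C=[-\frac12,\frac12]^d$, let $\|\cdot\|_q$ be the norm of $L^q(C)$, and let $|Q|$ denote the volume of $Q$. Fix $s>0$, $a>0$, an integer $m\ge1$ and a constant $M\ge1$. Let $k_0$ be the largest integer less than $s$.

ASSUMPTION 1. *On $C$, the function $\theta$ is $k_0$ times differentiable, and its derivatives of order $k_0$ are Hölder continuous with exponent $s-k_0$ and constant $M$.*

ASSUMPTION 2. *$\mathbf X_0$ has a density which lies between $M^{-1}$ and $M$ on $C$.*

The next condition holds if the $m$-fold joint densities are bounded by $M$. For $m=1$ it adds nothing to Assumption 2. For $m=2$ it is the bound used, at every lag, in Lemma 1 of Truong and Stone (1987).

ASSUMPTION 3. *$P(\mathbf X_{i_1}\in Q,\dots,\mathbf X_{i_m}\in Q)\le M|Q|^m$ for all $i_1<\dots<i_m$ and all cubes $Q\subset C$.*

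When $\theta$ is the conditional mean, a moment order $\nu\in[2,\infty]$ is also fixed.

ASSUMPTION 4. *$E(|Y_0-\theta(\mathbf x)|^\nu\mid\mathbf X_0=\mathbf x)\le M$ for $\mathbf x\in C$. For $\nu=\infty$ this means that $|Y_0-\theta(\mathbf X_0)|\le M$ when $\mathbf X_0\in C$.*

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$, where $A$ is determined by the observations up to time $0$ and $B$ by those from time $k$ on.

ASSUMPTION 5. *$\alpha(k)\le Mk^{-a}$ for $k\ge1$.*

When $\theta$ is the conditional median, no moments are needed. Assumption 4 is then replaced by the following one, and $\nu=\infty$ in all formulas.

ASSUMPTION 6. *For $\mathbf x\in C$, the conditional density of $Y_0$ given $\mathbf X_0=\mathbf x$ exists and lies between $M^{-1}$ and $M$ within distance $M^{-1}$ of $\theta(\mathbf x)$.*

Let $\mathcal P$ be the class of series satisfying Assumptions 1–5 (for the mean), or Assumptions 1–3, 5 and 6 (for the median). For a given loss, a rate $r_n$ is *achievable* if some estimators satisfy
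$$\lim_{c\to\infty}\limsup_n\sup_{\mathcal P}P(\text{loss}>cr_n)=0.$$
It is *optimal* if, in addition, there is a $c>0$ such that
$$\liminf_n\inf_{\hat\theta_n}\sup_{\mathcal P}P(\text{loss}>cr_n)>0,$$
where the infimum is over all estimators. For lower bounds, $M$ is assumed to exceed a constant depending only on $d,s,m,\nu,a$.

Set $b=1-1/\nu$, $\gamma=1-2/\nu$ and
$$\kappa=\min\left\{\frac ds,\frac1{b(m-1)}\right\},\qquad \zeta=\begin{cases}1/b,&a\gamma\le1,\\ \kappa(m-1),&a\gamma>1,\end{cases}$$
with $\kappa=d/s$ for $m=1$. The rates are governed by
$$D_0=2+\frac ds,\qquad D_1=2+\kappa+\zeta\left(\frac1a-\gamma\right),\qquad D_2=D_1+\frac\kappa a .$$
Call $a$ *exceptional* if $a\gamma=1$ and $(m-1)bd<s$. Given the other parameters, at most one value of $a$ is exceptional.

The estimator is built in three steps. It uses an integer $J$ and the constants $\bar t$, $K_0$ of Lemma 1, which depend only on $d,s,M$. The *levels* are the numbers $t=2^{-js}$ in $[1/n,\bar t]$. At level $t$, partition $C$ into $2^{jd}$ cubes of volume $t^{d/s}$, called *cells*.

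1. Take $J$ *stretches* of $n'=\lfloor n/(2J)\rfloor$ consecutive observations, separated by gaps of length $n'$. For each stretch and cell, fit a polynomial of degree at most $k_0$ to the observations in the cell. Use least squares for the mean and least absolute deviations for the median, breaking ties by a fixed measurable rule.
2. Let $\tilde\theta_t(\mathbf x)$ be the median of the $J$ fitted values at $\mathbf x$ at level $t$.
3. Set $\hat\theta_n(\mathbf x)=\tilde\theta_t(\mathbf x)$ for the smallest level $t$ such that $|\tilde\theta_t(\mathbf x)-\tilde\theta_{t'}(\mathbf x)|\le2K_0t'$ for all levels $t'>t$.

Step 2 is the median device of Nemirovsky and Yudin (1983), and step 3 is a variant of the rule of Lepski (1990). In Theorems 1–3, $\theta$ is either the mean or the median, and $a$ is not exceptional.

THEOREM 1. *The optimal rate for $|\hat\theta_n(\mathbf 0)-\theta(\mathbf 0)|$ is $n^{-1/D_0}+n^{-1/D_2}$. It is achieved with any fixed $J$.*

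The next theorem is the main result.

THEOREM 2. *Let $1\le q<\infty$. The optimal rate for $\|\hat\theta_n-\theta\|_q$ is $n^{-1/D_0}+\epsilon_n(q)$, where*
$$\epsilon_n(q)=\begin{cases}n^{-1/D_1},&q<aD_1,\\ n^{-1/D_1}(\log n)^{1/q},&q=aD_1,\\ n^{-(1+\kappa/q)/D_2},&q>aD_1.\end{cases}$$
*It is achieved with any sufficiently large fixed $J$.*

The proof rests on a decoupling inequality for strongly mixing vectors whose constant does not depend on the dimension (Lemma A of the Appendix).

THEOREM 3. *The optimal rate for $\|\hat\theta_n-\theta\|_\infty$ is*
$$\left(\frac{\log n}n\right)^{1/D_0}+\begin{cases}n^{-1/D_2},&\kappa=d/s,\\ (n^{-1}\log n)^{1/D_2},&\kappa<d/s.\end{cases}$$
*It is achieved with a suitable $J=O(\log n)$.*

In the setting of Truong and Stone, these theorems take the following form.

COROLLARY. *Let $s=1$ and $r=1/(2+d)$.*

*(i) Let $m=2$. Suppose that $\nu=\infty$ (as for the median), or that $d\ge2$ and $\nu>2$. Set $d_\nu=d-(d+2)/\nu$. The pointwise rate $n^{-r}$ and the uniform rate $(n^{-1}\log n)^r$ are each achievable if and only if $a\ge2/d_\nu$. For $q<\infty$, the $L^q$ rate $n^{-r}$ is achievable if and only if*
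$$a\ge\max\left\{\frac1{d_\nu},\ \frac{2q}{qd_\nu+d+2}\right\},$$
*with strict inequality required when $q=(d+2)/d_\nu$.*

*(ii) Let $m=1$ and $a\gamma\ne1$. The $L^q$ rate $n^{-r}$ is achievable if and only if $a\gamma>1$ and $q<a(2+d)$.*

Indeed, in (i) $\kappa=\zeta=1/b$, $D_1=(2+1/a)/b$ and $D_2=(2+2/a)/b$. In (ii), $D_1=D_0$ if $a\gamma>1$, and $D_1>D_0$ if $a\gamma<1$.

The last theorem shows that a change of estimator is needed.

THEOREM 4. *Let $s=1$, $m=2$, $\nu=\infty$, $a<d/2$ and $1\le q\le\infty$. Let $\check\theta_n$ be the local average or local median over balls of radius of order $n^{-1/(2+d)}$. Then, for some $c>0$,*
$$\liminf_n\sup_{\mathcal P}P\left(\|\check\theta_n-\theta\|_q\ge cn^{-a/((1+a)q)}\right)>0.$$

## 4. DISCUSSION

The rates have a common explanation. Dependence can prevent estimation to accuracy $t$ on a set of volume $(nt^{D_1})^{-a}$, provided this volume lies between $t^\kappa$ and $1$. Summing $t^q(nt^{D_1})^{-a}$ over the corresponding levels gives the order of $\epsilon_n(q)^q$.

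For Lipschitz medians, the Corollary replaces geometric mixing by $\alpha(k)=O(k^{-2/d})$ in every $L^q$ norm. These coefficients need not be summable when $d\ge2$. For polynomial coefficients, the pointwise condition of Truong and Stone is $a\gamma\ge2$. By Theorem 1 it is sharp for means when $d=1$, and stronger than necessary when $d\ge2$.

Take $d\ge3$ and $a=2/d$ in Theorem 4. All of Stone's rates are then achievable. Yet the ordinary local median misses the rate $n^{-r}$ for every $q>2$, and its sup-norm error does not tend to zero uniformly over $\mathcal P$.

The series used for the lower bounds are $\beta$-mixing with the same exponent and have bounded $m$-fold densities. Strengthening Assumptions 3 and 5 in those ways therefore leaves the rates unchanged. Conversely, Assumption 3 is needed only for times at least $j_0$ apart, with $j_0$ fixed, since one can retain every $j_0$th observation. This covers predictors made of overlapping lagged values.

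At an exceptional $a$ the lower bounds hold as stated. The upper bounds hold up to a factor $n^\varepsilon$ for every $\varepsilon>0$, because $\mathcal P$ grows as $a$ decreases and the exponents are continuous in $a$. Thus the optimal exponent is known for all $a$. The exact rate at the exceptional value is left open.

## 5. PROOF OF THEOREMS

The constants implied by $\lesssim$ and $\asymp$ do not depend on $n$, the level, the cells or the series in $\mathcal P$. Set $t_j=n^{-1/D_j}$ for $j=0,1,2$. From the definitions,
$$\kappa(m-1)\le\zeta\le1/b,\qquad D_1\ge\kappa+(1+1/a)/b.\tag{5.1}$$

For random elements $U,V$ of a separable Hilbert space, put $\operatorname{Cov}(U,V)=E\langle U,V\rangle-\langle EU,EV\rangle$. Let $\alpha$ be the strong mixing coefficient between $\sigma(U)$ and $\sigma(V)$, and let $\mathsf q_U$ be the inverse of $x\mapsto P(\|U\|>x)$. Merlevède, Peligrad and Utev (1997) proved that, for an absolute constant $c_0$,
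$$|\operatorname{Cov}(U,V)|\le c_0\int_0^\alpha\mathsf q_U(u)\mathsf q_V(u)\,du\le c_0\alpha\,\operatorname{ess\,sup}\|U\|\operatorname{ess\,sup}\|V\|.\tag{5.2}$$

Set $W(\mathbf x,y)=1+|y-\theta(\mathbf x)|$ if $\nu<\infty$, and $W=1$ if $\nu=\infty$. For a function $g$ that vanishes unless $\mathbf x$ lies in a given cube of volume $p$, set
$$S_n(g)=\frac1{np}\sum_{i=1}^n\,[g(\mathbf X_i,Y_i)-Eg(\mathbf X_0,Y_0)].$$
The first lemma is a standard convexity argument (compare Pollard, 1991).

**Lemma 1.** *There are constants $\bar t\le\frac12$ and $K_0$ with the following property. For each cube $Q\subset C$ of volume $p=t^{d/s}$, $t\le\bar t$, there is a family of boundedly many functions $g$, with $|g|\lesssim W1_Q$ almost surely, such that if $|S_n(g)|\le t$ for all of them, then the polynomial fitted from observations $1,\dots,n$ is within $K_0t$ of $\theta$ throughout $Q$.*

*Proof.* Let $\varrho(u)=u^2$ for the mean and $\varrho(u)=|u|$ for the median. In both cases, for $|u|\le M^{-1}$,
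$$M^{-1}u^2\le E[\varrho(Y_0-\theta(\mathbf x)-u)-\varrho(Y_0-\theta(\mathbf x))\mid\mathbf X_0=\mathbf x]\le Mu^2 .$$
Let $\Gamma_0$ be the Taylor polynomial of $\theta$ at the center of $Q$, so that $\Delta=(\Gamma_0-\theta)/t$ is bounded on $Q$. Let $\|\cdot\|$ be the $L^2$ norm for the uniform distribution on $Q$. On polynomials $\Gamma$ of degree at most $k_0$ it is equivalent to the supremum norm, uniformly in $Q$. Set
$$g_\Gamma=t^{-1}[\varrho(y-\Gamma_0-t\Gamma)-\varrho(y-\Gamma_0)]1_Q,\qquad F(\Gamma)=\frac1{npt}\sum_ig_\Gamma(\mathbf X_i,Y_i).$$
Then $F$ is convex, $F(0)=0$ and $F(\Gamma)-EF(\Gamma)=S_n(g_\Gamma)/t$. For $\Gamma$ in a fixed bounded set and $t$ small, $|g_\Gamma|\lesssim W1_Q$ and
$$M^{-2}\|\Gamma+\Delta\|^2-M^2\|\Delta\|^2\le EF(\Gamma)\le M^2\|\Gamma+\Delta\|^2 .$$
Choose $K$ so that the left side is at least 3 when $\|\Gamma\|=K$. In orthonormal coordinates, take the cube circumscribing the ball of radius $2K$, and choose $\bar t$ so that these bounds hold on that cube.

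If $|F-EF|\le1$ at its vertices, convexity gives $F\le K'$ on the cube for a constant $K'$, and hence $F(\Gamma)\ge-F(-\Gamma)\ge-K'$. So $F$ has Lipschitz constant $2K'/K$ on the ball of radius $K$. If also $|F-EF|\le1$ on a finite $K/(2K')$-net of the sphere $\|\Gamma\|=K$, then $F\ge1$ on that sphere. Every minimizer of $F$ then has norm less than $K$, which proves the lemma. ∎

The next lemma is the main estimate. Its hypothesis becomes weaker as the total volume of the cubes increases. Write $\operatorname{Ave}$ for the average over $Q\in\mathcal D$.

**Lemma 2.** *Suppose that $a$ is not exceptional. Let $0<\tau\le\frac12$, and let $\mathcal D$ be a nonempty family of disjoint cubes in $C$ of common volume $p\ge\tau^{d/s}$. Set $w=\max(p\,\#\mathcal D,\tau^\kappa)$ and let $|g_Q|\le W1_Q$. If $n\tau^{D_0}\ge1$ and $n\tau^{D_1}w^{1/a}\ge1$, then*
$$\operatorname{Ave}E|S_n(g_Q)|\lesssim\tau .$$

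*Proof.* Set $\lambda=\tau^{-\kappa}$, $y_0=\tau^{1-1/b}$ and
$$L_1=(w\lambda^{1-m})^{-1/a},\qquad L_2=(w\tau^{1/b})^{-1/a},$$
$$\ell=\left\lceil\min\{1/p,\ \max(L_1,1/(\lambda p))\}\right\rceil,\qquad L=\ell\lceil L_2/\ell\rceil .$$
Then $1\le L_1\le L_2$ and $\lambda^{-1}\le\ell p\le2$. By (5.1) and the hypotheses, $L/n\lesssim\tau$. Divide time into *blocks* of length $L$, and each block into *runs* of length $\ell$. An incomplete last block contributes $O(L/n)$ to $E|S_n(g_Q)|$ and can be discarded.

*Truncation.* For one run and one cube $Q$, let $N$ be the number of visits to $Q$. Set
$$A=\frac N{\ell p},\qquad V=\frac1{\ell p}\sum W^\nu1_Q,\qquad B=\frac{1_{\{A\le m\lambda\}}}{\ell p}\sum g_Q1_{\{W\le y_0\}},$$
where the sums are over the run. If $\nu=\infty$, set $V=1$ instead. Since $N^m\le m^m\binom Nm$ for $N\ge m$, the assumptions give
$$EA\lesssim1,\qquad EV\lesssim1,\qquad E[A^m;N\ge m]\lesssim1.\tag{5.3}$$
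By Hölder's inequality, $(\ell p)^{-1}\sum|g_Q|\le A^bV^{1-b}$.

Truncating $W$ changes nothing if $\nu=\infty$, and otherwise costs $O(y_0^{1-\nu})=O(\tau)$ in expectation. Truncating $A$ changes nothing if $\kappa=d/s$, for then $A\le1/p\le\lambda$. If $\kappa<d/s$, note that $A>m\lambda$ implies $N>m$. By (5.3) the cost is at most
$$E[A^bV^{1-b};A>m\lambda]\lesssim(E[A;A>m\lambda])^b\lesssim\lambda^{-(m-1)b}=\tau.$$
It therefore suffices to treat the centered variables $B$.

Set $\tilde A=A1_{\{A\le m\lambda\}}$. Since the cubes are disjoint,
$$\operatorname{Ave}\tilde A\le\min\{(p\,\#\mathcal D)^{-1},m\lambda\}\le m/w,\qquad \operatorname{Ave}|B|\le my_0/w.\tag{5.4}$$

*Second moments.* Set $\chi=1-(m-1)\gamma\le1$. For $1\le\mu\le m\lambda$ and any event $G$,
$$E[B^2;N<m]\lesssim(\ell p)^{-1},\tag{5.5}$$
$$E[B^2;N\ge m,\ A>\mu]\lesssim\mu^\chi+\lambda^\chi,\tag{5.6}$$
$$\operatorname{Ave}E[B^2;A\le\mu,\ G]\lesssim\mu\min\{1,P(G)/w\}^\gamma.\tag{5.7}$$
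The first bound follows from the Cauchy–Schwarz inequality and $\nu\ge2$. For the second, use $B^2\le A^\chi(A^m)^\gamma V^{1-\gamma}$ on $\mu<A\le m\lambda$. For the third, use $B^2\le\mu\tilde A^\gamma V^{1-\gamma}$ on $A\le\mu$. In both cases apply Hölder's inequality, (5.3) and (5.4).

*Covariances.* Let $c_k=|\operatorname{Ave}\operatorname{Cov}(B,B')|$, where $B'$ is the variable for the same cube $k$ runs later. Set $T=\tau^{2-D_1}w^{-1/a}$. We claim that
$$\Sigma:=\ell\sum_{0\le k<L/\ell}c_k\lesssim\tau^{-d/s}+T\le2n\tau^2.\tag{5.8}$$
The last inequality is the hypothesis. To prove the first, put $\Phi(x)=\lambda x(x^{-a}/w)^\gamma$. Direct calculation gives
$$\Phi(L_1)=L_1\lambda^\chi,\qquad\max\{\Phi(L_1),\Phi(L_2)\}=T.$$
For $k\ge2$ set $u_k=(k\ell)^{-a}/w$. Apply (5.2) in $\mathbf R^{\mathcal D}$ with the averaged inner product. We may take the probability space to be atomless, and then
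$$c_k\lesssim\operatorname{Ave}E[B^2;G_k]\quad\text{for an event }G_k\text{ with }P(G_k)\lesssim wu_k.\tag{5.9}$$
There are three ranges of $k$.

(a) Let $k\le1$. By (5.5)–(5.7) with $\mu=1$, $c_k\le\operatorname{Ave}EB^2\lesssim(\ell p)^{-1}+\lambda^\chi$. Hence
$$\ell c_k\lesssim p^{-1}+L_1\lambda^\chi+\lambda^{\chi-1}p^{-1}\lesssim\tau^{-d/s}+T.$$

(b) Let $k\ge2$ and $k\ell>L_1$. Note that $k\ell<L_2$. By (5.9) and (5.7) with $\mu=m\lambda$, $\ell c_k\lesssim\Phi(k\ell)/k$. If $a\gamma\ne1$, then $\Phi$ is a multiple of a nonzero power of $x$, so these terms sum to $O(T)$. If $a\gamma=1$, then $L_1=L_2$ because $a$ is not exceptional, and the range is empty.

(c) Let $k\ge2$ and $k\ell\le L_1$. Then $\ell<L_1$, so $\ell p\ge1$ and $EA^m\lesssim1$. Thus (5.6) holds without the restriction $N\ge m$. If $\chi\ge0$, taking $\mu=1$ gives $c_k\lesssim\lambda^\chi$, and the contribution is $O(L_1\lambda^\chi)$.

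If $\chi<0$, take $\mu=\max\{1,u_k^{-1/(m-1)}\}$, which is at most $\lambda$. By (5.6), (5.7) and (5.9), $c_k\lesssim\mu^\chi=\min(1,u_k)^e$, where $e=-\chi/(m-1)\in(0,1)$. The contribution is at most a constant times
$$\int_0^{L_1}\min(1,x^{-a}/w)^e\,dx .$$
If $ae<1$, this is $O(L_1\lambda^\chi)$. If $ae\ge1$, then $a>1$, and the integral is
$$\lesssim w^{-1/a}\log(1/\tau)\le\tau^{-\kappa/a}\log(1/\tau)\lesssim\tau^{-d/s}.$$
This proves (5.8).

*Decoupling.* Let $Z_j\in\mathbf R^{\mathcal D}$ be the average of the vectors $B$ over the runs in block $j$. Then $\operatorname{Ave}\operatorname{Var}Z_j\le2\Sigma/L$, and $\operatorname{Ave}|Z_j|\le my_0/w$ by (5.4). Apply Lemma A of the Appendix, with $\alpha_0=ML^{-a}$, to the odd blocks and to the even blocks. Bounding the resulting independent sums by their variances gives
$$\frac Ln\operatorname{Ave}E\Big|\sum_j(Z_j-EZ_j)\Big|\lesssim\left(\frac\Sigma n\right)^{1/2}+\frac{L^{-a}y_0}w\lesssim\tau+\tau^{1/b}y_0=2\tau.\qquad∎$$

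Say that a cell $Q$ at level $t$ *fails* on a stretch if the fitted polynomial differs from $\theta$ by more than $K_0t$ somewhere in $Q$. Set $\eta=1/\max(D_0,D_2)$ and $v_t=(nt^{D_1})^{-a}$. Note that $v_t/t^\kappa=(nt^{D_2})^{-a}$.

**Lemma 3.** *Suppose that $a$ is not exceptional. Let $\pi_Q$ be the probability that $Q$ fails on a stretch of length $n$. Then*
$$\pi_Q\lesssim(nt^{D_0})^{-\eta}+(nt^{D_2})^{-\eta}.\tag{5.10}$$
*For fixed $K>a/\eta$, the sum over the cells at level $t$ satisfies*
$$\sum_Q|Q|\,\pi_Q^K\lesssim(nt^{D_0})^{-K\eta}+v_t\min\{1,(nt^{D_2})^{a-K\eta}\}.\tag{5.11}$$

*Proof.* Let $\mathcal D$ consist of the $j$ cells with the largest $\pi_Q$, and let $v=jt^{d/s}$. Set
$$x=(nt^{D_0})^{-1}+\{v_t/\max(v,t^\kappa)\}^{1/a}.$$
If $x<1$, then $\tau=tx^\eta$ satisfies the hypotheses of Lemma 2, because $\eta D_0\le1$ and $\eta D_2\le1$. Lemma 1 and Markov's inequality give $\operatorname{Ave}\pi_Q\lesssim\tau/t=x^\eta$. Thus the $j$th largest $\pi_Q$ is always $O(\min(1,x)^\eta)$.

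The case $j=1$ gives (5.10). Summing over $j$ bounds the left side of (5.11) by a constant times
$$(nt^{D_0})^{-K\eta}+\int_0^\infty\min\{1,v_t/\max(v,t^\kappa)\}^{K\eta/a}\,dv.$$
Evaluating the integral gives (5.11). ∎

The mixing coefficient between stretches may be too large to permit a union bound over all cells. The next lemma takes the place of that bound.

**Lemma 4.** *Let $A_1,\dots,A_{2^k}$ be random subsets of a finite set $\mathcal Q$, determined by successive time intervals with gaps at least $n'$. Suppose that $\alpha(n')\le\omega$ and $P(Q\in A_j)\le\omega$ for all $Q$ and $j$. Then*
$$P\Big(\#\bigcap_jA_j>\omega^{k/2}\#\mathcal Q\Big)\le(1+c_0)(2^k-1)\,\omega^{1/2}.$$

*Proof.* The case $k=0$ is trivial. Given $2^{k+1}$ sets, put $N=\omega^{k/2}\#\mathcal Q$. Let $A$ and $A'$ be the intersections of the first and second halves, each replaced by the empty set if it has more than $N$ elements. Their indicator vectors have Euclidean norm at most $N^{1/2}$. By (5.2),
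$$E\#(A\cap A')\le\sum_QP(Q\in A)P(Q\in A')+c_0\omega N\le(1+c_0)\omega N.$$
Hence $\#(A\cap A')>\omega^{1/2}N$ has probability at most $(1+c_0)\omega^{1/2}$. The induction hypothesis bounds the probabilities of the two replacements. ∎

From now on $\pi_Q$ refers to stretches of length $n'$. Call a cell *bad* if it fails on at least half of the stretches, and let $\mathcal B_t$ be the union of the bad cells at level $t$. Off $\mathcal B_t$ we have $|\tilde\theta_t-\theta|\le K_0t$.

If $\mathbf x\notin\mathcal B_{t'}$ for all levels $t'\ge t$, then $t$ satisfies the condition in step 3, and so $|\hat\theta_n(\mathbf x)-\theta(\mathbf x)|\le3K_0t$. Consequently, if the top level has no bad cell, then for any $t_*\ge1/n$,
$$|\hat\theta_n(\mathbf x)-\theta(\mathbf x)|\lesssim t_*+\max_{t\ge t_*}t\,1_{\mathcal B_t}(\mathbf x).\tag{5.12}$$
By Markov's inequality, $Q$ is bad with probability at most $2\pi_Q$. The top level has boundedly many cells, so by (5.10) none of them is bad, with probability tending to one.

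**Proof of Theorem 1 (achievability).** Take $t_*=c\max(t_0,t_2)$. Summing (5.10) over the levels shows that $\mathbf 0\in\mathcal B_t$ for some $t\ge t_*$ with probability $O(c^{-\eta D_0}+c^{-\eta D_2})$. Now apply (5.12). ∎

**Proof of Theorem 2 (achievability).** Fix an integer $K$ with $K\eta>a+q$, and set $\omega=(Mn'^{-a})^{1/K}$. Fix an integer $k>2Kd/(as)$ and let $J\ge2\max(K,2^k)$.

Consider first the cells with $\pi_Q\le\omega$. Each level has at most $n^{d/s}$ cells, and $\omega^{k/2}n^{d/s}\to0$. Apply Lemma 4 to the sets of such cells that fail, for each choice of $2^k$ stretches and each of the $O(\log n)$ levels. With probability $1-O(\omega^{1/2}\log n)\to1$, none of these cells is bad.

A cell with $\pi_Q>\omega$ fails on $K$ specified stretches with probability at most $\pi_Q^K+K\alpha(n')\le(K+1)\pi_Q^K$. It is therefore bad with probability $O(\pi_Q^K)$. Let $\mathcal B_t'$ be the union of the bad cells of this second kind. Then $E|\mathcal B_t'|$ is bounded by a constant times the right side of (5.11). With $t_*=\max(t_0,t_1)$, summing geometric series gives
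$$E\sum_{t\ge t_*}t^q|\mathcal B_t'|\lesssim t_0^q+n^{-a}\sum_{t_1\le t\le t_2}t^{q-aD_1}+n^{-a}t_2^{q-aD_1}.$$
The last two terms together are $O(t_1^q)$, $O(t_1^q\log n)$ or $O(t_2^{q+\kappa})$, according as $q$ is less than, equal to or greater than $aD_1$. In each case this is $O(\epsilon_n(q)^q)$. Since $t_1\lesssim\epsilon_n(q)$, the conclusion follows from (5.12) and Markov's inequality. ∎

**Proof of Theorem 3 (achievability).** Suppose first that $\kappa=d/s$ and $D_2>D_0$, so that the asserted rate has order $t_2$. Argue as in the preceding proof. By (5.11), the expected number of cells in $\mathcal B_t'$ for $t\ge t_2$ is
$$\lesssim t^{-\kappa}(nt^{D_0})^{-K\eta}+(nt^{D_2})^{-K\eta}.$$
Now $nt_2^{D_0}$ is a positive power of $n$. For $K$ large, the sum over $t\ge ct_2$ is therefore $o(1)+O(c^{-K\eta D_2})$, and (5.12) applies.

In all other cases the asserted rate has order $(n^{-1}\log n)^\eta$. Fix an integer $k>6d/(as)$. Use $3\cdot2^k$ groups, each consisting of $J_1=\lceil(a/2)\log_2n\rceil$ consecutive stretches. Set $t_*=c(n^{-1}\log n)^\eta$. For $c$ large, (5.10) gives $\pi_Q\le2^{-8}$ at all levels $t\ge t_*$.

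For large $n$, the probability that such a cell fails on at least a quarter of the stretches in a given group is at most
$$2^{J_1}\{2^{-2J_1}+J_1\alpha(n')\}\le n^{-a/3}.$$
A bad cell does so in at least a third of the groups. Apply Lemma 4 with $\omega=n^{-a/3}$ to each choice of $2^k$ groups. With probability tending to one, there is no bad cell at any level $t\ge t_*$, and (5.12) applies. ∎

The lower bounds use series that make occasional long visits to small regions. Long sojourns are a familiar source of slowly mixing examples; see Doukhan, Massart and Rio (1994).

Fix a smooth function $\phi$, with $0\le\phi\le1$, supported in the interior of $C$ and equal to 1 on $[-\frac14,\frac14]^d$. Let $\phi_S$ be its translate and dilate to a cube $S$. Set $\psi(y)=\frac12\operatorname{sign}(y)1_{\{|y|>1/2\}}$.

Take finitely many disjoint cubes $R\subset C$, called *regions*, each partitioned into congruent cubes $S$. Give each region numbers $z_R\in(0,1]$ and $\delta_R\in(0,\frac12]$ and an integer $L_R\ge1$, with $\sum z_R|R|\le\frac14$. For $\sigma=(\sigma_S)$ with entries in $\{0,1\}$, define a stationary series as follows.

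- Independently at each time, at most one *burst* starts. A burst of type $R$ starts with probability $z_R|R|/L_R$ and covers $L_R$ consecutive times. It carries independent signs $\xi_S=\pm1$, $S\subset R$, with $E\xi_S=\sigma_S\delta_R$.
- Given the bursts and their signs, the observations are independent.
- If time $i$ is covered by exactly one burst, of type $R$, then $\mathbf X_i$ is uniform on $R$. Given $\mathbf X_i=\mathbf x\in S$, the variable $z_R^{1/\nu}Y_i$ has density $\frac12+\xi_S\phi_S(\mathbf x)\psi(y)$ on $[-1,1]$.
- At all other times $(\mathbf X_i,Y_i)$ is uniform on $C\times[-1,1]$.

Set $h_R=\delta_Rz_R^b$ and $I_R=1+n\delta_R^2z_R|R|/L_R$.

**Lemma 5.** *Suppose that $h_R\lesssim|S|^{s/d}$ for $S\subset R$, and that $\sum_{L_R>k}z_R|R|\lesssim k^{-a}$ for $k\ge1$. Suppose also that either $z_R\lesssim|R|^{m-1}$ for all $R$, or $L_R=1$ for all $R$. Then these series belong to $\mathcal P$ when $M$ is large. Moreover, for any estimator, each of the following bounds holds, for some $\sigma$, with probability bounded away from zero.*

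*(i) If $\max I_R\lesssim1$ and $q<\infty$, then $\|\hat\theta_n-\theta\|_q^q\gtrsim\sum_Rh_R^q|R|$.*

*(ii) If $I_R\lesssim1$ and some $S\subset R$ is centered at $\mathbf 0$, then $|\hat\theta_n(\mathbf 0)-\theta(\mathbf 0)|\gtrsim h_R$.*

*(iii) If there are $N$ cubes $S$ in all, and $\max I_R\le c_1\log N$ for a sufficiently small constant $c_1$, then $\|\hat\theta_n-\theta\|_\infty\gtrsim\min h_R$.*

*Proof.* The probability that time 0 is covered by exactly one burst, of type $R$, is $z_R'|R|$ with $\frac34z_R\le z_R'\le z_R$. Put $f_0=1-\sum z_R'|R|\ge\frac34$. The density of $\mathbf X_0$ is $f_0+z_R'$ on $R$ and $f_0$ elsewhere in $C$, which gives Assumption 2.

Given $\mathbf X_0=\mathbf x\in R$, the observation comes from a burst with probability $z_R'/(f_0+z_R')\asymp z_R$. This gives Assumption 4. When $\nu=\infty$, the conditional density has the form $\frac12+u\psi(y)$ with $0\le u\le\frac12$. It equals $\frac12$ on $[-\frac12,\frac12]$ and has median $u/2$, which gives Assumption 6. Since $\int_{-1}^1 y\psi(y)\,dy=\frac38$, both the mean and the median have the form
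$$\theta=\sum_R\sum_{S\subset R}\sigma_Sc_Rh_R\phi_S,$$
where $c_R\asymp1$ does not depend on $\sigma$. Assumption 1 follows.

If all $L_R=1$, the observations are independent and Assumption 3 is immediate. Otherwise, given the bursts, the density of $\mathbf X_i$ is at most 1 outside the regions. On $R$ it is at most $1+|R|^{-1}1_{\{\text{a burst of type }R\text{ covers }i\}}$. This variable has $L^m$ norm at most $1+(z_R|R|^{1-m})^{1/m}\lesssim1$. By Hölder's inequality, the $m$-fold joint densities are bounded.

To bound the mixing coefficients, rebuild the observations from time $k$ on after deleting all bursts started by time 0. The rebuilt observations are independent of the original past. They agree with the original ones except with probability at most $\sum_{L_R>k}z_R|R|$. Twice this sum bounds the $\beta$-mixing coefficient, and hence $\alpha(k)$.

The parameter $\sigma$ affects only the signs. The expected number of bursts of type $R$ meeting $\{1,\dots,n\}$ is at most $(n+L_R)z_R|R|/L_R$. So if two values of $\sigma$ differ at a single $S\subset R$, the Kullback–Leibler divergence $\mathrm{KL}$ between the laws of the sample is $O(I_R)$.

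We use two facts from Tsybakov (2009, Chapter 2). The first is that the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$. This gives (ii).

For (i), follow Assouad's method. Draw $\sigma$ uniformly, and estimate $\sigma_S$ by whichever of $0$ and $c_Rh_R\phi_S$ is nearer to $\hat\theta_n$ in $L^q(S)$. Each such decision is wrong with probability at least a constant $c>0$, and a wrong decision contributes $\gtrsim h_R^q|S|$ to $\|\hat\theta_n-\theta\|_q^q$. The proportion of wrong decisions, weighted by $h_R^q|S|$, has mean at least $c$. It therefore exceeds $c/2$ with probability at least $c/2$.

The second fact is a form of Fano's inequality. If $N\ge2$ laws each have divergence at most $(\log N)/10$ from a further law, then every rule for choosing among the $N+1$ laws has maximal error probability at least a positive absolute constant. Applying this to $\sigma=0$ and the $N$ unit vectors gives (iii). ∎

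**Proof of Theorems 1–3 (lower bounds).** Except in the final step, center the initial cube at $\mathbf 0$ and divide sides into odd numbers of parts. Then one cube $S$ is centered at $\mathbf 0$.

First split $[-\frac18,\frac18]^d$ into regions $R=S$ of volume $\asymp t^{d/s}$, with $z_R=L_R=1$ and $\delta_R=t$. Then $I_R\lesssim1+nt^{D_0}$. Taking $t=t_0$ in Lemma 5(i) and (ii), and $t=(cn^{-1}\log n)^{1/D_0}$ with $c$ small in Lemma 5(iii), recovers Stone's lower bounds.

Next, for $t_1\le t<1$, set $v=\max(v_t,t^\kappa)\le1$ and define a *$t$-family* as follows. Split a cube of side $v^{1/d}/8$ into regions of volume $\asymp t^\kappa$, and split each region into cubes $S$ of volume $\asymp t^{d/s}$. Give every region the parameters
$$z=t^\zeta,\qquad\delta=\tfrac12tz^{-b},\qquad L=\lceil(vz)^{-1/a}\rceil.$$
By (5.1), $\delta\le\frac12$ and $z\lesssim|R|^{m-1}$. Also $h_R=t/2$ and $\sum z|R|=8^{-d}vz$, while $L>k$ implies $vz<k^{-a}$. Thus Lemma 5 applies, and
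$$I_R\lesssim1+nt^{2+\kappa}z^{-\gamma}(vz)^{1/a}=1+nt^{D_1}v^{1/a}=1+\max(1,nt^{D_2}).$$

The choice $t=t_1$ has $v=1$ and gives the $L^q$ lower bound $t_1$. The choice $t=t_2$ has $v=t_2^\kappa$. It gives the $L^q$ lower bound $t_2^{1+\kappa/q}$, and the pointwise and uniform lower bound $t_2$.

If $\kappa<d/s$, take $t=(cn^{-1}\log n)^{1/D_2}$. The number of cubes $S$ is $N\asymp t^{\kappa-d/s}$, so $\log N\asymp\log n$, while $I_R\lesssim1+c\log n$. For $c$ small, Lemma 5(iii) gives the remaining bound in Theorem 3.

Finally let $q=aD_1$. Use simultaneously the $t$-families for all $t=t_12^{jd/q}\le t_2$, $j=0,1,\dots$. Their cubes have sides $2^{-j}/8$, so they fit disjointly in $C$ with total volume at most $\frac14$. The numbers $vz=n^{-a}t^{\zeta-aD_1}$ decrease geometrically in $j$, because $aD_1>\zeta$ by (5.1). Those less than $k^{-a}$ therefore sum to $O(k^{-a})$, and Lemma 5 still applies.

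There are $\asymp\log n$ families, and each contributes $\asymp t^qv_t=n^{-a}=t_1^q$ to the sum in Lemma 5(i). This gives the lower bound $t_1(\log n)^{1/q}$. ∎

**Proof of Theorem 4.** Set $\rho=n^{-a/(1+a)}$. Split $[-\frac18,\frac18]^d$ into regions $R=S$ of volume $\asymp\rho$. Take $z_R=\rho$, $\delta_R=\frac12$, $L_R=\lceil\rho^{-1/a}\rceil=\lceil n\rho\rceil$ and $\sigma=0$. By Lemma 5 the series is in $\mathcal P$, and $\theta=0$.

Bursts start with probability $\asymp1/n$ at each time and have length $o(n)$. So, with probability bounded away from zero, exactly one burst meets the sample, lies wholly within it, and has sign $+1$. Condition on such a configuration, and let $R$ be the type of the burst. The observations are then independent.

Since $a<d/2$, we have $n^{-d/(2+d)}=o(\rho)$. Let $\mathbf x$ lie in the cube concentric with $R$ and of one quarter its side. For large $n$, the ball used by $\check\theta_n(\mathbf x)$ is contained in $\{\phi_R=1\}$. The expected numbers of burst observations and of other observations in that ball are both $\asymp n^{2/(2+d)}$. The burst responses have mean $\frac38$ and exceed $c\in(0,\frac12)$ with probability $\frac34-\frac c2$. The other responses are uniform on $[-1,1]$.

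By Chebyshev's inequality, both the local average and the local median exceed a small constant $c>0$ with conditional probability tending to one, uniformly in these $\mathbf x$. By Fubini's theorem and Markov's inequality, the error exceeds $c$ on a set of volume $\gtrsim\rho$ with conditional probability tending to one. On that event $\|\check\theta_n-\theta\|_q\gtrsim\rho^{1/q}$. ∎

## APPENDIX

Under $\beta$-mixing, distant blocks can be coupled with independent copies. Under strong mixing there is such a coupling, in $L^1$, for real variables (Rio, 2017), but none that works in all dimensions (Dehling, 1983). The following lemma compares expected norms without a coupling. It uses the classical fact that the square root of the $\ell^1$ distance is a Hilbert space distance (Schoenberg, 1938). For $u\in\mathbf R^{\mathcal D}$ write $|u|_1=\operatorname{Ave}|u_Q|$.

**Lemma A.** *Let $Z_1,\dots,Z_N$ be random vectors in $\mathbf R^{\mathcal D}$ with $|Z_j|_1\le\Lambda$. Suppose that their strong mixing coefficient at each lag $k\ge1$ is at most $\alpha_0k^{-a}$. Let $Z_1^*,\dots,Z_N^*$ be independent, with the same marginal laws. Then, for every $c\in\mathbf R^{\mathcal D}$,*
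$$\Big|\,E\big|\textstyle\sum_jZ_j-c\big|_1-E\big|\sum_jZ_j^*-c\big|_1\Big|\le K_aN\Lambda\alpha_0,$$
*where $K_a$ depends only on $a$.*

*Proof.* By appending zero vectors, we may assume that $N$ is a power of 2. Let $\Delta_k$ be the supremum of the left side over all $c$ and all such sequences of length $2^k$. Then $\Delta_0=0$.

Let $H(u)$ be the element of $L^2(\mathbf R)^{\mathcal D}$ with coordinates $1_{(-\infty,u_Q)}-1_{(-\infty,0)}$. With the averaged inner product, $\|H(u)-H(u')\|^2=|u-u'|_1$.

Take a sequence of length $2^{k+1}$, and let $U$ and $U'$ be the sums of its two halves. Since
$$|U+U'-c|_1=\|H(U)-H(c-U')\|^2,$$
making the two halves independent changes $E|U+U'-c|_1$ by exactly $2\operatorname{Cov}(H(U),H(c-U'))$.

For $0\le i\le k$, let $U_i$ be $U$ without its last $2^i-1$ terms, and let $U_i'$ be $U'$ without its first $2^i-1$ terms. Set $U_{k+1}=U_{k+1}'=0$. By telescoping, the covariance equals
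$$\sum_{i,j=0}^k\operatorname{Cov}\big(H(U_i)-H(U_{i+1}),\ H(c-U_j')-H(c-U_{j+1}')\big).$$
In term $(i,j)$, the two increments have norms at most $(2^i\Lambda)^{1/2}$ and $(2^j\Lambda)^{1/2}$. They depend on parts of the sequence at lag at least $2^i+2^j-1\ge2^{\max(i,j)}$. By (5.2), the sum is at most a constant times $\Lambda\alpha_0\sum_{i\le k}2^{(1-a)i}$ in absolute value.

Once the halves are independent, condition on each in turn and replace the other by a sum of independent vectors. Each replacement costs at most $\Delta_k$. Thus, for an absolute constant $K$,
$$\Delta_{k+1}\le2\Delta_k+K\Lambda\alpha_0\sum_{i\le k}2^{(1-a)i}.\tag{A.1}$$
Dividing (A.1) by $2^{k+1}$ and summing gives
$$2^{-k}\Delta_k\le K\Lambda\alpha_0\sum_{j\ge0}2^{-j-1}\sum_{i\le j}2^{(1-a)i}=K\Lambda\alpha_0\sum_{i\ge0}2^{-ai}.$$
The last series converges because $a>0$. ∎
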